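\documentclass[9pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{teo}{Theorem}[section]
\newtheorem{defin}[teo]{Definition}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{rem}[teo]{Remark}
\newtheorem{cor}[teo]{Corollary}

\def\K{\mathcal{K}}
\def\KL{\mathcal{KL}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\U{\mathcal{U}}
\def\B{\mathcal{B}}
\def\E{\mathcal{E}}
\def\M{\mathcal{M}}
\def\T{\mathcal{T}}
\def\RR{\mathcal{R}}
\def\mer{$\hfill\circ$}

\title{Input thresholds, gains and undecidability of ISS\\ for bilinear systems with rational coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bilinear system that is asymptotically stable under zero input is known to be input-to-state stable (ISS) under small inputs and integral ISS. This note studies what happens under larger inputs, for time-invariant continuous-time systems with rational coefficients. It is shown that: (a) the finite positive numbers that occur as the supremum of the input thresholds are exactly the finite limits of computable nondecreasing sequences of positive rationals, so that this supremum need not be computable; (b) ISS is $\Pi^0_2$-complete, so that no algorithmically checkable sufficient condition covers all ISS systems, and ISS would remain undecidable even if stability of switched linear systems could be tested; (c) every ISS system has a computable gain, but for every computable function there is an ISS system all of whose gains exceed that function on the positive integers. The systems constructed have one scalar input, integer coefficients and a fixed, very large, dimension.
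\end{abstract}

\section{Introduction}
\label{sec:introduction}

Bilinear systems provide the standard illustration of the difference between input-to-state stability (ISS) \cite{sontag89} and integral ISS (iISS) \cite{sontag98}. Sontag \cite[Theorem~5]{sontag98} proved that a bilinear system is iISS if and only if its zero-input matrix is Hurwitz. Chaillet, Angeli and Ito \cite{cai14} showed that such a system is also ISS with respect to inputs whose amplitude stays below some threshold. Extensions of the iISS result to infinite dimension are given in \cite{mirito16,hjs}. Mancilla-Aguilar and Haimovich \cite{manhai21} extended both properties to families of time-varying, switched and impulsive systems that admit a global state weak linearization. Their theorem gives an explicit input threshold, and gives ISS for all inputs when the perturbation bound has no product of state and input.

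These results leave two questions open, already for a single time-invariant bilinear system without impulses. The first is the exact value of the threshold. The second is when there is no restriction on the amplitude at all, that is, when a bilinear system is ISS, and with what gain. Since iISS and ISS under small inputs reduce to an eigenvalue test, one might hope for algebraic answers to these questions too.

The exact threshold is a stability radius with respect to time-varying perturbations \cite{hinpri05}, and radii of this kind have been calculated for planar systems \cite{gonzalez15}. For a fixed input amplitude, the problem is one of stability under arbitrary switching. In continuous time, the latter is NP-hard \cite{gurols09} and has recently been shown to be undecidable \cite{undec27}. Undecidability is also known for the stability of saturated linear systems \cite{bbkt01} and of homogeneous polynomial vector fields \cite{sll26}. However, whenever a switched linear system is exponentially stable, this fact can be verified by a finite computation. Its undecidability therefore does not exclude a complete family of checkable sufficient conditions for ISS. Nor does it tell which thresholds or gains occur.

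The main contribution of this note is a realization theorem that addresses both questions for systems with rational coefficients. From any program that generates a nondecreasing sequence of positive rationals, a single-input bilinear system with integer coefficients is constructed whose exact threshold is the limit, finite or infinite, of that sequence. The dimension of the system does not depend on the program. Three results follow: a characterization of all the numbers that are exact thresholds, the $\Pi^0_2$-completeness of ISS, and the existence of ISS systems whose gains exceed any given computable function. The first is analogous to the characterization, due to Hochman and Meyerovitch \cite{hocmey10}, of the entropies of multidimensional shifts of finite type.

Several known ideas enter the proof. The reduction of stability to an observability question, in the presence of a nonstrict quadratic Lyapunov function, is taken from \cite{bjn12}. Lifting a bilinear system to tensor powers is classical \cite{brockett73}. Recursive calls that force a machine to compute from every initial configuration are due to Hooper \cite{hooper66} (see also \cite{karoll08}), whose theorem was applied to stability in \cite{bbkt01}. What is added here is a way to store and update the state of such a machine by means of one scalar input, with exact control of the amplitude of that input.

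\section{Preliminaries}

\subsection{Bilinear systems and stability}
Consider a bilinear system
\begin{align}
  \label{eq:sys}
  \dot x = Ax+\sum_{j=1}^m u_jB_jx+Gu,
\end{align}
with $x(t)\in\R^n$ and $u(t)\in\R^m$. An input is a bounded and Lebesgue measurable function $u:\R_{\ge0}\to\R^m$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\|u\|_\infty=\sup_{t\ge0}|u(t)|$, and $\U_R$ for the set of inputs with $\|u\|_\infty\le R$. The classes $\K$ and $\KL$ have their usual meaning, and $\N=\{1,2,\ldots\}$.

\begin{defin}
  System (\ref{eq:sys}) is \emph{ISS with gain} $\gamma\in\K$ if there exists $\beta\in\KL$ such that every solution satisfies
  \begin{align}
    \label{eq:iss}
    |x(t)|\le\beta(|x(0)|,t)+\gamma(\|u\|_\infty)\quad\forall t\ge0.
  \end{align}
  A number $R>0$ is an \emph{input threshold} if there exist $\beta\in\KL$ and $\gamma\in\K$ such that (\ref{eq:iss}) holds whenever $u\in\U_R$. The \emph{critical threshold} $R^*\in[0,\infty]$ is the supremum of the input thresholds, with $R^*=0$ if there are none.
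\end{defin}

By \cite{sontag98,cai14}, the conditions $R^*>0$, $A$ Hurwitz, and iISS of (\ref{eq:sys}) are equivalent. System (\ref{eq:sys}) is called \emph{rational} if all its coefficients are rational.

\subsection{Computability}
A number $\rho\in(0,\infty)$ is \emph{left-computably enumerable} (left-c.e.) if it is the limit of a nondecreasing sequence of positive rationals generated by a program. Every positive computable real is left-c.e., but some left-c.e.\ reals are not computable \cite{specker49}.

A set of finitely described objects is $\Pi^0_2$ if it has the form $\{w:\forall i\,\exists j\ P(w,i,j)\}$ with $P$ decidable. It is $\Pi^0_2$-\emph{complete} if, in addition, every $\Pi^0_2$ set is its preimage under some computable map. The set of Turing machines that halt on every input is $\Pi^0_2$-complete. Neither a $\Pi^0_2$-complete set nor its complement is computably enumerable, and such a set cannot be decided with an oracle for the halting problem. We also use Kleene's recursion theorem, according to which a program may make use of its own text. All these facts can be found in \cite{soare87}.

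\subsection{The transition matrix}
Let $A(\mu)=A+\sum_j\mu_jB_j$, let $\Phi_u(t,s)$ be the transition matrix of
\begin{align}
  \label{eq:hom}
  \dot x=A(u(t))x,
\end{align}
and define $\Psi(R,T):=\sup_{u\in\U_R}\|\Phi_u(T,0)\|$. The next lemma collects elementary facts. Item d) is essentially the criterion of \cite{bjn12}. The proofs of all lemmas are in Section~\ref{sec:proofs}.

\begin{lema}
  \label{lem:basic}
  The following hold for (\ref{eq:sys}).
  \begin{enumerate}[a)]
  \item $R>0$ is an input threshold if and only if $\Psi(R,T)<1/2$ for some $T\in\N$.
  \item Given a rational system, a rational $R>0$ and $T\in\N$, the number $\Psi(R,T)$ can be computed to any accuracy.
  \item The system is ISS if and only if $R^*=\infty$. A rational ISS system has a computable gain.
  \item Let $A+A^\top=-2C^\top C$ and let every $B_j$ be skew-symmetric. If $R>0$ is not an input threshold, then for some $u\in\U_R$ equation (\ref{eq:hom}) has a nonzero solution with $Cx(t)=0$ for all $t\ge0$.
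  \end{enumerate}
\end{lema}

\section{Main Results}

Section~\ref{sec:real} contains the realization theorem. Its consequences for thresholds, for ISS and for gains are derived in Sections~\ref{sec:thr} and~\ref{sec:gain}.

\subsection{Systems with a prescribed critical threshold}
\label{sec:real}

\begin{teo}
  \label{thm:main}
  There exist $n\in\N$ and an algorithm with the following property. Given a program that generates a nondecreasing sequence $\rho_0,\rho_1,\ldots$ of positive rationals, with limit $\rho\in(0,\infty]$, the algorithm returns $A,B\in\Z^{n\times n}$ and $G\in\Z^n$ such that $A+A^\top\le0$, $B=-B^\top$, and the single-input system
  \begin{align}
    \label{eq:single}
    \dot x=Ax+uBx+Gu
  \end{align}
  satisfies the following.
  \begin{enumerate}[a)]
  \item Every $R\in(0,\rho)$ is an input threshold.
  \item If $\rho<\infty$, then for some $u\in\U_\rho$ the solution with $x(0)=0$ is unbounded.
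  \end{enumerate}
  In particular, $A$ is Hurwitz and $R^*=\rho$.
\end{teo}

For this fixed $n$, let $\B$ denote the class of systems (\ref{eq:single}) with integer coefficients, $A$ Hurwitz, $A+A^\top\le0$ and $B=-B^\top$. Every system in $\B$ is iISS and ISS under small inputs.

The proof of Theorem~\ref{thm:main} rests on three lemmas. The first encodes the program in an algebraic set $Y$. Points of $Y$ are written as $y=(\kappa,s,s^+,h)$, where $\kappa$ is a scalar, $s$ and $s^+$ have equal dimension, and $h$ collects the remaining coordinates. We write $y\to y'$ if $\kappa'=\kappa$ and $s'=s^+$. A \emph{chain} is an infinite sequence $y_0\to y_1\to\cdots$ of points of $Y$, and their common coordinate $\kappa$ is its \emph{parameter}.

\begin{lema}
  \label{lem:machine}
  There exist $r\in\N$ and an algorithm that, given a program generating a nonincreasing sequence of rationals $\kappa_i\in(0,1/4]$ with limit $\kappa^*$, returns polynomial equations with rational coefficients whose set of real solutions $Y\subset\R^r$ satisfies the following.
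  \begin{enumerate}[a)]
  \item The degrees of the equations and the norms of the points of $Y$ have a bound that does not depend on the program. Moreover, $0\le\kappa\le1$ on $Y$.
  \item A chain with parameter $\kappa$ exists if and only if $0\le\kappa\le\kappa^*$.
  \end{enumerate}
\end{lema}

The second lemma turns chains into solutions of a norm-preserving system with one real input,
\begin{align}
  \label{eq:eta}
  \dot\eta=(S_0+uS_1)\eta,\qquad \eta(t)\in Z\quad\forall t\ge0,
\end{align}
constrained to an algebraic cone $Z\subset\C^{n_0}$. By a \emph{form} we mean a homogeneous polynomial.

\begin{lema}
  \label{lem:signal}
  There exist $n_0,d_0\in\N$, skew-symmetric $S_0,S_1\in\Q^{n_0\times n_0}$, a rational quadratic form $\Pi$, a rational $\varpi>0$, and an algorithm that computes, from the equations of any set $Y$ given by Lemma~\ref{lem:machine}, rational forms of degree $d_0$ whose zero set $Z\subset\C^{n_0}$ satisfies the following.
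  \begin{enumerate}[a)]
  \item If (\ref{eq:eta}) has a nonzero complex solution for some $u\in\U_R$, then there is a chain whose parameter satisfies $R\sqrt\kappa\ge\varpi$.
  \item If there is a chain with parameter $\kappa>0$, then for some $u\in\U_{\varpi/\sqrt\kappa}$ there is a real solution of (\ref{eq:eta}) such that $\eta_1\equiv1$ and $\int_0^tu(s)\Pi(\eta(s))\,ds$ is unbounded in $t$.
  \end{enumerate}
\end{lema}

The third lemma replaces the polynomial constraint by linear damping, without adding inputs. It is the reason why complex solutions must be dealt with in Lemma~\ref{lem:signal}a).

\begin{lema}
  \label{lem:lift}
  Let $S_0,S_1\in\Q^{n_0\times n_0}$ be skew-symmetric and let $Z\subset\C^{n_0}$ be the zero set of given rational forms of degree $d_0$. Let $d=n_0d_0$ and $n=n_0^d$. One can compute $A,B\in\Q^{n\times n}$ and a rational matrix $C$, with $A+A^\top=-2C^\top C$ and $B=-B^\top$, such that the following hold for every input $u$.
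  \begin{enumerate}[a)]
  \item If $\eta$ is a real solution of (\ref{eq:eta}), then $x=\eta^{\otimes d}$ satisfies
    \begin{align}
      \label{eq:lossless}
      \dot x=(A+uB)x,\qquad Cx(t)=0\quad\forall t\ge0.
    \end{align}
  \item If (\ref{eq:lossless}) has a nonzero solution, then (\ref{eq:eta}) has a nonzero complex solution.
  \end{enumerate}
\end{lema}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
  Let $\kappa_i=(\rho_0/(2\rho_i))^2$, so that $\sqrt{\kappa^*}=\rho_0/(2\rho)$, which is zero if $\rho=\infty$. Apply Lemmas~\ref{lem:machine}, \ref{lem:signal} and~\ref{lem:lift} in turn to obtain $A$, $B$ and $C$. The dimension $n$ does not depend on the program. Choose $G\in\Q^n$ such that
  \begin{align*}
    G^\top\eta^{\otimes d}=\eta_1^{d-2}\,\Pi(\eta)\quad\forall\eta\in\R^{n_0}.
  \end{align*}
  Define $\hat\rho:=2\varpi\rho/\rho_0$.

  Suppose that $R>0$ is not an input threshold of (\ref{eq:single}). By Lemma~\ref{lem:basic}d), (\ref{eq:lossless}) has a nonzero solution for some $u\in\U_R$. Lemmas~\ref{lem:lift}b) and~\ref{lem:signal}a) then give a chain with $R\sqrt\kappa\ge\varpi$. Since $\kappa\le\kappa^*$, it follows that $\rho<\infty$ and $R\ge\hat\rho$. Hence every $R\in(0,\hat\rho)$ is an input threshold.

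  Next, let $\rho<\infty$. There is a chain with parameter $\kappa^*>0$. Let $u\in\U_{\hat\rho}$ and $\eta$ be given by Lemma~\ref{lem:signal}b), and let $x^*=\eta^{\otimes d}$. Then $|x^*|$ is constant and, since $Cx^*=0$,
  \begin{align*}
    \dot x^*=(A+uB)x^*=-(A+uB)^\top x^*.
  \end{align*}
  The solution of (\ref{eq:single}) with $x(0)=0$ therefore satisfies
  \begin{align*}
    x^*(t)^\top x(t)=\int_0^tu\,G^\top x^*\,ds=\int_0^tu\,\Pi(\eta)\,ds,
  \end{align*}
  and so it is unbounded.

  This proves a) and b) with $\hat\rho$ in place of $\rho$. Multiplying $B$ and $G$ by the rational number $2\varpi/\rho_0$ rescales the input and changes $\hat\rho$ into $\rho$. Multiplying $A$, $B$ and $G$ by a common denominator rescales time and makes the coefficients integers.
\end{IEEEproof}

\begin{rem}
  Skew-symmetry is to a large extent forced by ISS, as follows from an extremal norm argument in the style of \cite{barabanov88}. Let (\ref{eq:sys}) be ISS, and suppose that $A,B_1,\ldots,B_m$ have no nontrivial common invariant subspace. Scale the norms $x\mapsto\sup_{t\ge0,\,u\in\U_R}|\Phi_u(t,0)x|$ so that their maximum on the unit sphere is 1. As $R\to\infty$, they accumulate on a nonzero seminorm that is nonincreasing along all solutions of (\ref{eq:hom}). Its kernel is a common invariant subspace, so it is a norm. Since $e^{\varepsilon A+tB_j}\to e^{tB_j}$ as $\varepsilon\to0^+$, the matrices $e^{tB_j}$, $t\in\R$, generate a bounded group. Hence the $B_j$ are skew-symmetric in a suitable basis. For a general ISS system, this applies to the irreducible diagonal blocks of a common block triangular form. \mer
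\end{rem}

\subsection{Critical thresholds and ISS}
\label{sec:thr}

\begin{teo}
  \label{thm:thr}
  A number $\rho\in(0,\infty)$ is the critical threshold of a rational system (\ref{eq:sys}) if and only if it is left-c.e. In that case it is the critical threshold of a system in $\B$.
\end{teo}
\begin{IEEEproof}
  By Lemma~\ref{lem:basic}a)--b), the rational input thresholds of a rational system can be enumerated. If $R^*>0$, their running maximum converges to $R^*$. The remaining claims follow from Theorem~\ref{thm:main}.
\end{IEEEproof}

\begin{teo}
  \label{thm:pi2}
  The set of rational ISS systems (\ref{eq:sys}) is $\Pi^0_2$-complete, and so is the set of ISS systems in $\B$.
\end{teo}
\begin{IEEEproof}
  By Lemma~\ref{lem:basic}, ISS holds if and only if for every $R\in\N$ there exist $T\in\N$ and an accuracy at which the computation of $\Psi(R,T)$ shows that $\Psi(R,T)<1/2$. Since membership in $\B$ is decidable, both sets are $\Pi^0_2$.

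  Given a Turing machine, let $\rho_i=1+k$, where $k$ is the largest integer in $[0,i]$ such that the machine halts within $i$ steps on each of its first $k$ inputs. Then $\rho=\infty$ if and only if the machine halts on every input. By Lemma~\ref{lem:basic}c), this happens if and only if the system returned by Theorem~\ref{thm:main} is ISS.
\end{IEEEproof}

\begin{rem}
  By Theorem~\ref{thm:main}b), each system in this reduction either is ISS or has an unbounded response to a bounded input. Bounded-input bounded-state stability is thus also $\Pi^0_2$-hard on $\B$. \mer
\end{rem}

\subsection{Growth of ISS gains}
\label{sec:gain}

By Lemma~\ref{lem:basic}c), every rational ISS system has a computable gain. No better general bound on the growth of the gain exists.

\begin{teo}
  \label{thm:gain}
  For every computable $\Gamma:\N\to\N$ there is an ISS system in $\B$ such that each of its gains satisfies $\gamma(k)>\Gamma(k)$ for all $k\in\N$.
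\end{teo}
\begin{IEEEproof}
  For a system in $\B$, let $P(k)$ be the statement that some $u\in\U_k$ steers the state from $0$ to a point of norm greater than $\Gamma(k)$. If $P(k)$ is true, this can be verified by a search over piecewise constant inputs with rational values and rational switching times.

  By the recursion theorem, there is a program that behaves as follows. To produce $\rho_i$, it runs $i$ steps of the process that first applies the algorithm of Theorem~\ref{thm:main} to the program itself, and then tries to verify $P(1),P(2),\ldots$, in this order, for the resulting system. It outputs one plus the number of statements verified. The sequence $\rho_i$ is well defined and nondecreasing, so Theorem~\ref{thm:main} applies to it.

  If its limit were a finite integer $k$, then $P(k)$ would never be verified. But $P(k)$ would be true by Theorem~\ref{thm:main}b), a contradiction. Hence $\rho=\infty$, the system is ISS, and every $P(k)$ is true. Taking $x(0)=0$ in (\ref{eq:iss}) gives $\gamma(k)>\Gamma(k)$.
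\end{IEEEproof}

\section{Application to Sufficient Conditions for ISS}

System (\ref{eq:single}) admits a global state weak linearization in the sense of \cite{manhai21}, because $|uBx+Gu|\le(\|B\||x|+|G|)|u|$. Suppose that $\|e^{At}\|\le Ke^{-\lambda t}$. Specialized to this case, \cite[Theorem~3.1]{manhai21} gives ISS if $B=0$ and
\begin{align}
  \label{eq:estimate}
  R^*\ge\frac{\lambda}{K\|B\|e^{\lambda}}
\end{align}
otherwise. The next result limits how far such conditions can be refined. It applies to any criterion, for switched, time-varying or impulsive systems, whose scope includes $\B$.

\begin{cor}
  The following hold.
  \begin{enumerate}[a)]
  \item Every sufficient condition for ISS that consists in the existence of a finite, algorithmically checkable certificate fails for some ISS system in $\B$. The same is true with lack of ISS in place of ISS.
  \item ISS is undecidable on $\B$ even with an oracle for uniform exponential stability, under arbitrary switching, of finite sets of rational matrices.
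  \item There is a system in $\B$ with $R^*<\infty$ for which no computable sequence of rational upper bounds converges to $R^*$.
  \end{enumerate}
\end{cor}
\begin{IEEEproof}
  a) The systems that have a certificate can be enumerated, whereas the ISS systems and the non-ISS systems in $\B$ cannot, by Theorem~\ref{thm:pi2}.

  b) The arguments for Lemma~\ref{lem:basic}a)--b), with input values in a simplex, show that the stable sets of matrices can be enumerated. The oracle can thus be simulated by one for the halting problem, and Theorem~\ref{thm:pi2} applies.

  c) In Theorem~\ref{thm:thr}, take a left-c.e.\ number that is not computable. Computable approximations from both sides would make it computable.
\end{IEEEproof}

Thus (\ref{eq:estimate}) can be improved to a computable sequence of lower bounds converging to $R^*$, but for some systems no such sequence has computable error bounds that tend to zero.

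\section{Proof of auxiliary lemmas}
\label{sec:proofs}

\subsection*{Proof of Lemma~\ref{lem:basic}:}
Let $a$ be an upper bound for $\|A(\mu)\|$ over $|\mu|\le R$.

a) If $\Psi(R,T)<1/2$, then $\|\Phi_u(t,s)\|\le2e^{aT}2^{-(t-s)/T}$ for $u\in\U_R$ and $t\ge s$. Variation of constants gives
\begin{align}
  \label{eq:expiss}
  |x(t)|\le2e^{aT}2^{-t/T}|x(0)|+4Te^{aT}\|G\|\,\|u\|_\infty.
\end{align}
Conversely, let $R$ be an input threshold. Subtracting the solutions with initial states $x_0$ and $0$ gives $|\Phi_u(t,0)x_0|\le\beta(|x_0|,t)+2\gamma(R)$. Fix a value $|x_0|>8\gamma(R)$ and take $T\in\N$ with $\beta(|x_0|,T)<|x_0|/4$.

b) Split $[0,T]$ into $N$ intervals of length $\Delta$. On each of them the transition matrix is within $(a\Delta)^2e^{a\Delta}$ of $I+\Delta A(\mu)$, where $\mu$ is the average of $u$. Hence $\Psi(R,T)$ is within $a^2T\Delta e^{aT}$ of the maximum of $\|\prod_{j=1}^N(I+\Delta A(\mu^j))\|$ over $|\mu^j|\le R$. This maximum is computable.

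c) ISS clearly implies $R^*=\infty$. If $R^*=\infty$, then (\ref{eq:expiss}) gives nondecreasing sequences of positive integers $K_j,T_j$ such that
\begin{align*}
  |x(t)|\le K_j2^{-t/T_j}|x(0)|+K_j\|u\|_\infty\quad\forall u\in\U_j,\ j\in\N.
\end{align*}
For a rational system they can be computed, by b). Let $K(\cdot)$ and $T(\cdot)$ interpolate linearly the values $K(j-1)=K_j$ and $T(j-1)=T_j$. Considering separately the cases $\|u\|_\infty\le|x(0)|$ and $\|u\|_\infty>|x(0)|$ gives (\ref{eq:iss}) with $\beta(s,t)=K(s)s\,2^{-t/T(s)}$ and $\gamma(s)=2K(s)s$.

d) Solutions of (\ref{eq:hom}) satisfy $\frac{d}{dt}|x|^2=-2|Cx|^2$, so $\Psi\le1$. Since $\Psi(R,jT)\le\Psi(R,T)^j$, item a) gives $\Psi(R,T)=1$ for all $T\in\N$. The set $\U_R$ is weak-$*$ compact and $u\mapsto\Phi_u(T,0)$ is weak-$*$ continuous on it. Hence the sets $\{(u,x_0):u\in\U_R,\ |\Phi_u(T,0)x_0|=|x_0|=1\}$ are nonempty, compact and decreasing in $T$. A point in their intersection gives the required solution.

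\subsection*{Proof of Lemma~\ref{lem:machine}:}

\emph{Step 1: machines.} We consider machines with finitely many control states, finitely many stacks, each holding an infinite binary sequence, a real register $Q\in[0,1]$, and a constant $\kappa\in[0,1]$. Each instruction leads from one control state to another and does one of the following:
\begin{itemize}
\item it pushes a given word on a given stack;
\item it pops a given word, or checks that it is on top, and is enabled only if the word is on top;
\item it applies $Q\mapsto(Q+\epsilon)/2$, with a given $\epsilon\in\{0,1\}$, or the inverse map, and is enabled only if the result lies in $[0,1]$;
\item it is a \emph{test}, which changes nothing and is enabled only if $\kappa\le Q$.
\end{itemize}
A machine \emph{blocks} if no instruction is enabled. The effect of each instruction on the stacks and on $Q$ can be undone by another instruction.

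Two stacks can simulate a universal Turing machine. Hence there is a deterministic machine $\M$ that, started in its initial state $\mathsf q_0$, acts as follows. It pushes bottom markers, below which it never reads, and pushes the text of the given program in a single instruction. Then, for $i=1,2,\ldots$, it computes $q_i=2^{-i}\lceil2^i\kappa_i\rceil\le1/2$, feeds the $i$ binary digits of $q_i$ into $Q$, least significant first, and performs a test. At this test, $q_i\le Q\le q_i+2^{-i}$ whatever the earlier value of $Q$. The sequence of instructions does not depend on the initial contents of the stacks and of $Q$. Since $q_i\ge\kappa^*$ and $q_i\to\kappa^*$, the following hold for all initial contents.
\begin{itemize}
\item If $\kappa\le\kappa^*$, then $\M$ started in $\mathsf q_0$ never blocks.
\item If $\kappa>\kappa^*$, then $\M$ started in $\mathsf q_0$ cannot perform $k_0$ steps, where $k_0\in\N$ does not depend on the initial contents.
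\end{itemize}

\emph{Step 2: removing the initial state.} Add two stacks. For an ordering $(\mathsf S,\mathsf T)$ of them and a state $\mathsf q$ of $\M$, define the recursive procedure $W(\mathsf q;\mathsf S,\mathsf T)$:
\begin{enumerate}[1.]
\item Push 0 on $\mathsf T$.
\item While the top of $\mathsf S$ is 1: pop it, run the body, push 1 on $\mathsf T$.
\item While the top of $\mathsf T$ is 1: pop it, run the body, push 1 on $\mathsf S$.
\item Pop 0 from $\mathsf T$ and return.
\end{enumerate}
The \emph{body} consists of four actions: execute the instruction of $\M$ enabled in $\mathsf q$, leading to $\mathsf q'$, say; call $W(\mathsf q';\mathsf T,\mathsf S)$; undo that instruction; call $W(\mathsf q_0;\mathsf T,\mathsf S)$.

This procedure is implemented by a machine $\M'$ with one more stack for return addresses. An address is a word of fixed length that records $\mathsf q$, the place of the call and the instruction to be undone. An invalid address blocks the machine. The ordering of the two stacks is kept in the control state and is reversed at each call and each return. We claim that $\M'$ has an infinite run, from some configuration, if and only if $\kappa\le\kappa^*$.

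Define the \emph{size} of a call as the number, possibly infinite, of consecutive ones on top of its stack $\mathsf S$. Define the size of an execution of the body as the size of the first call it makes. Induction on $k$ shows that a call of finite size $k$ either blocks or does the following: it runs the body with sizes $0,\ldots,k-1$ in line 2 and $k-1,\ldots,0$ in line 3, and returns with $Q$ and all stacks restored. The same induction shows that, if the call returns, then $\M$ can perform $k$ steps from $\mathsf q$ and the current contents. A call of infinite size either blocks or runs the body with sizes $0,1,2,\ldots$ forever.

Let $\kappa\le\kappa^*$ and start a call $W(\mathsf q_0;\mathsf S,\mathsf T)$ of infinite size. Each instruction of $\M$ that is attempted is the next one in some run of $\M$ started in $\mathsf q_0$. Hence nothing blocks and the run is infinite.

Let $\kappa>\kappa^*$ and suppose that there is an infinite run from an arbitrary configuration. A body of finite size $k$ begun during the run makes a call of size $k$ with state $\mathsf q_0$. This call returns, so $k<k_0$. It follows that no call made during the run has infinite size. Hence all these calls return, and every body begun during the run has size less than $k_0$. As the size increases by one at each pass of line 2 and decreases by one at each pass of line 3, neither loop can continue forever.

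Consequently, the invocation of $W$ that is active at the start of the run returns, so does the one to which it returns, and so on. Let $k_j$ be the number of consecutive ones on top of the stack $\mathsf S$ of the $j$-th of these invocations when it returns, $j\ge1$. The next one resumes inside its body with $k_j$ ones on top of its own stack $\mathsf T$. Before returning, it moves all of them to its own $\mathsf S$, together with the 1 that it pushes on leaving that body. Hence $k_j$ is finite and $k_{j+1}>k_j$. In doing so it begins a body of size $k_j-1$, provided $k_j\ge1$. For large $j$ this size exceeds $k_0$, a contradiction. The claim is established.

\emph{Step 3: equations.} Represent a stack $(\epsilon_1,\epsilon_2,\ldots)$ by $\sum_j2\epsilon_j3^{-j}\in[0,1]$. Pushing $\epsilon$ is the map $a\mapsto(a+2\epsilon)/3$ on $[0,1]$. Popping $\epsilon$ is its inverse. Popping and checking $\epsilon$ are enabled on the image of this map. The two images are disjoint. Allowing arbitrary numbers in $[0,1]$ creates no new runs: to each number assign the symbols that can be popped from it in succession, padded with zeros if there are finitely many.

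Let $s$ consist of the number of the control state, the stack values and $Q$. The set of $(\kappa,s,s^+)$ such that $\M'$ can pass from $s$ to $s^+$ is then a finite union of rational polytopes. Replace each inequality $a\ge0$ by an equation $a=h_j^2$, setting unused slack variables to zero, and describe the union by products of equations. This defines $Y$, whose chains correspond to the infinite runs of $\M'$. The program affects only the coefficients of the linear equations that push and pop its text. Hence $r$, the degrees and a bound for $Y$ do not depend on the program.

\subsection*{Proof of Lemma~\ref{lem:signal}:}
The state of the machine will be stored in the coefficients of a piecewise trigonometric polynomial. The coefficients form two groups. At alternate quarter periods, one group can be changed while smoothness preserves the other. All the constants chosen below depend only on $r$ and on the bound in Lemma~\ref{lem:machine}a).

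\emph{Step 1: the signals.} Let $l=r+7$, $\nu=2l+2$ and $D=4l+9$. Let $\T$ be the complex span of the functions $e^{ik\theta}$ with $k$ odd and $|k|\le D$. The \emph{top frequency} of a nonzero element of $\T$ is the largest $k$ that occurs in it. Define $\phi_j(\theta)=\cos^{D-j}\theta\,\sin^j\theta\in\T$ and
\begin{align*}
  \mathcal Q&=\mathrm{span}\{\phi_0,\ldots,\phi_{l-1}\},&
  \mathcal P&=\mathrm{span}\{\phi_{D-l+1},\ldots,\phi_D\},\\
  \phi_*&=\phi_{2l+5},& \E&=\mathcal Q\oplus\C\phi_*\oplus\mathcal P.
\end{align*}
Then $\dim\E=\nu-1$, and the following hold.
\begin{enumerate}[(E1)]
\item At points of $\pi\Z$, the function $\phi_*$ and the elements of $\mathcal P$ vanish to order at least $\nu+2$, and nonzero elements of $\mathcal Q$ vanish to order less than $l$. At points of $\frac\pi2+\pi\Z$ the same is true with $\mathcal P$ and $\mathcal Q$ interchanged.
\item For $\theta\in\C\setminus\frac\pi2\Z$, the map $z\mapsto(z,z',\ldots,z^{(\nu-2)})(\theta)$ is a bijection from $\E$ onto $\C^{\nu-1}$.
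\item $\E$ has a basis $\psi_9,\psi_{11},\ldots,\psi_D$, where $\psi_k$ equals $e^{ik\theta}$ plus terms of lower frequency.
\end{enumerate}
Property (E1) is immediate. For the other two, write a nonzero $z\in\E$ as $\cos^D\theta\,P(\tan\theta)$, where the polynomial $P$ has at most $\nu-1$ monomials. A root $\tau\ne0$ of $P$ has multiplicity at most $\nu-2$. Indeed, the equations $(\tau\frac{d}{d\tau})^jP=0$, $0\le j\le\nu-2$, form a nonsingular Vandermonde system for the values of the monomials. This gives (E2). Since $\tan\theta+i=2i/(e^{2i\theta}+1)$, the top frequency of $z$ is $D-2\mu$, where $\mu\le\nu-2$ is the order of vanishing of $P$ at $-i$. It is thus one of the $\nu-1$ numbers $9,11,\ldots,D$, which gives (E3).

Choose a rational $\alpha>0$ such that
\begin{align*}
  \max_{[0,\pi/2]}\alpha\phi_*<1<\max_{[0,\pi/2]}(\phi_0+\alpha\phi_*).
\end{align*}
Let $z_\pm=\phi_0\mp\alpha\phi_*$, $I_+=[0,\frac\pi2]$ and $I_-=[-\frac\pi2,0]$. Since $\phi_0$ is even and $\phi_*$ is odd, $z_\pm$ equals $\phi_0-\alpha|\phi_*|$ on $I_\pm$ and $\phi_0+\alpha|\phi_*|$ on $I_\mp$. Also, $z_\pm^2=1-D\theta^2+O(\theta^4)$. Hence, for some $\varepsilon>0$,
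\begin{align}
  \label{eq:profile}
  1-z_\pm^2\ge\varepsilon\theta^2\ \text{ on }I_\pm,\qquad\max_{I_\mp}z_\pm^2>1.
\end{align}

Let $\ell_\pm(z)$ be $2^D$ times the coefficient of $e^{\pm iD\theta}$ in $z$, and let $\ell=(\ell_++\ell_-)/2$. Then $\ell_\pm(\phi_j)=(\mp i)^j$. For $z=z_+$ and for $z=z_-$ we therefore have
\begin{align}
  \label{eq:ell}
  \ell(z)=1,\qquad\ell_-(z)=\overline{\ell_+(z)}\ne0.
\end{align}

\emph{Step 2: the dynamics.} Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, $\Omega_1=\mathrm{diag}(J,2J,\ldots,\frac\nu2J)$, $b=(1,0,\ldots,1,0)^\top\in\R^\nu$ and $\Omega=N\Omega_1$, where the integer $N>D$ is chosen below. Consider
\begin{align}
  \label{eq:core}
  \dot\xi=\Omega\xi+u\,b\,\zeta,\qquad\dot\zeta=-u\,b^\top\xi.
\end{align}
Let $\chi(\lambda)=\prod_{j=1}^{\nu/2}(\lambda^2+N^2j^2)$. The pair $(\Omega,b)$ is controllable, so some invertible rational matrix $U$ brings it to controller form. Define
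\begin{align*}
  \Xi[z]=U(z,z',\ldots,z^{(\nu-1)})^\top,\qquad V[z]=\chi(d/d\theta)z.
\end{align*}
Then $\dot\xi=\Omega\xi+bv$ holds if and only if $\xi=\Xi[z]$ and $v=V[z]$ almost everywhere, with $z=(U^{-1}\xi)_1$. For $z=e^{ik\theta}$ and $|k|\le D$,
\begin{align}
  \label{eq:freq1}
  V[z]&=\chi(ik)z,&\Xi[z]&=(ikI-\Omega)^{-1}b\,V[z],\\
  \label{eq:freq2}
  b^\top\Xi[z]&=ikH(k)V[z],& H(k)&:=\sum_{j=1}^{\nu/2}\frac1{N^2j^2-k^2}.
\end{align}
Here $\chi(ik)>0$, and $H$ is positive, even and strictly increasing in $|k|$. For real $z$, skew-symmetry of $\Omega$ gives $(|\Xi[z]|^2)'=2V[z]\,b^\top\Xi[z]$.

Let $\xi_0=\Xi[\phi_0](0)$ and $v_0=V[\phi_0](0)$, both rational. The coefficients of $\phi_0$ in the basis $e^{ik\theta}$ of $\T$ are positive and even in $k$. Hence $v_0>0$, $V[\phi_0]'(0)=0$ and $b^\top\xi_0=0$. By (E1), the functions
\begin{align*}
  g_\pm:=|\xi_0|^2-|\Xi[z_\pm]|^2
\end{align*}
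thus satisfy $g_\pm(0)=g_\pm'(0)=0$ for every $N$. By (\ref{eq:freq1}), for each $z\in\T$,
\begin{align*}
  V[z]/\chi(0)\to z,\qquad N\,\Xi[z]/\chi(0)\to-z\,\Omega_1^{-1}b
\end{align*}
coefficientwise as $N\to\infty$. Hence $g_\pm/|\xi_0|^2\to1-z_\pm^2$ in the $C^2$ norm. By (\ref{eq:profile}) and Taylor's formula, we can fix $N$ and $\varepsilon'>0$ such that
\begin{align}
  \label{eq:gpm}
  g_\pm\ge\varepsilon'\theta^2\text{ on }I_\pm,\quad\min_{I_\mp}g_\pm<0,\quad\int_{I_\pm}z_\pm V[z_\pm]>0.
\end{align}

\emph{Step 3: a real input forces a real solution.} We prove the following claim. \emph{Let $u$ be real, and let $(\xi,\zeta)$ be a complex solution of (\ref{eq:core}) on an open interval, with $\xi=\Xi[z]$ for some nonzero $z\in\T$. Then $(\xi,\zeta)$ is a complex multiple of a real solution.}

Since $u\zeta=V[z]$ is a nonzero element of $\T$, we have $u\ne0$ almost everywhere on the interval. Let $\mathcal V$ be the space of all solutions on this interval, for this $u$, with $\xi\in\Xi[\T]$. It is closed under conjugation, and each of its elements is determined by $v=u\zeta\in\T$. It suffices to show that $\dim\mathcal V=1$.

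Take a nonzero element of $\mathcal V$, write $v=\sum_j\hat v_je^{ijt}$, and let $k$ be its top frequency. By (\ref{eq:core}) and (\ref{eq:freq2}),
\begin{align*}
  \frac{d}{dt}\zeta^2=-2v\,b^\top\xi=-2\sum_{j,j'}ijH(j)\hat v_j\hat v_{j'}e^{i(j+j')t}.
\end{align*}
The terms with $j+j'=0$ cancel. Hence $\zeta^2$ is the sum of a constant $\zeta_*$ and a trigonometric polynomial without constant term, whose term of highest frequency is $-H(k)\hat v_k^2e^{2ikt}$. It follows that $u^2=v^2/\zeta^2$ coincides almost everywhere with a rational function $\Upsilon$ of $e^{it}$, and that
\begin{align}
  \label{eq:ups}
  \Upsilon(\infty)=\begin{cases}-1/H(k)&\text{if }k>0\text{ or }\zeta_*=0,\\0&\text{otherwise.}\end{cases}
\end{align}
The function $\Upsilon$ depends only on $u$.

Let $\bar k$ be the largest absolute value of a frequency that occurs in the function $v$ of an element of $\mathcal V$. By conjugation, $\bar k>0$ is the top frequency of some element, so $\Upsilon(\infty)=-1/H(\bar k)$. If $\dim\mathcal V\ge2$, some nonzero element has top frequency $k<\bar k$. For this element, (\ref{eq:ups}) gives $H(k)=H(\bar k)$, and hence $k=-\bar k$ and $\zeta_*=0$. Then $v=\hat v_ke^{ikt}$ and $u^2=-1/H(k)<0$, which is impossible. The claim is established.

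\emph{Step 4: storing the data.} Impose on $q\in\mathcal Q$ the conditions
\begin{align*}
  \ell_+(q)=\ell_-(q)=V[q](0)=V[q]'(0)&=0,\\
  b^\top\Xi[q](0)=\xi_0^\top\Xi[q](0)&=0,
\end{align*}
and impose on $p\in\mathcal P$ the conditions $\ell_+(p)=\ell_-(p)=0$. In the basis $\phi_j$, each set of conditions amounts to at most six rational linear equations. Since $l-6=r+1$, there are injective linear maps $y\mapsto q_y$ and $y\mapsto p_y$, with rational matrices, from $\C^{r+1}$ into the respective solution spaces.

By (E1), the rational quadratic form $E(y)=\Xi[q_y](0)^\top\Xi[q_y](0)$ is positive definite on $\R^{r+1}$. Using the bound on $Y$, choose an integer $L$ such that $L>1+E(y,0)$ for all $y\in Y$. Define
\begin{align*}
  \hat Y=\{y\in Y\times\R:E(y)=L-\kappa\}.
\end{align*}
This set lies in the fixed bounded set $\{E\le L\}$ and projects onto $Y$. Its chains thus have the same parameters as those of $Y$. Let $\hat Y_\C$ be the set of complex solutions of the equations that define $\hat Y$. For a rational $\delta>0$, let $\varrho=|\xi_0|^2+\delta^2L$ and $\RR=\RR_-\cup\RR_+$, where
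\begin{align*}
  \RR_-&=\{z_-+\delta(q_y+p_y):y\in\hat Y_\C\},\\
  \RR_+&=\{z_++\delta(q_y+p_{y'}):y,y'\in\hat Y_\C,\ y\to y'\}.
\end{align*}
The set $\RR$ is an algebraic subset of $\E$, defined by rational equations of bounded degree. All its elements satisfy (\ref{eq:ell}). An element of $\RR$ is a real function if and only if the corresponding $y,y'$ are real.

Let $z\in\RR_\pm$ be real and let $\kappa$ be the first coordinate of its $y$. By (E1), the conditions on $q_y$ and the equation $E(y)=L-\kappa$,
\begin{align}
  \label{eq:peak}
  \varrho-|\Xi[z](0)|^2=\delta^2\kappa,\qquad V[z](0)=v_0,
\end{align}
and $V[z]'(0)=b^\top\Xi[z](0)=0$. Therefore
\begin{align*}
  g_z:=\varrho-|\Xi[z]|^2-\frac{\delta^2\kappa}{v_0^2}V[z]^2
\end{align*}
satisfies $g_z(0)=g_z'(0)=0$. As $\delta\to0$, we have $z\to z_\pm$ in $\T$ and $g_z\to g_\pm$ in the $C^2$ norm, uniformly in $y,y'\in\hat Y$. By (\ref{eq:gpm}), we can fix $\delta$ and $\varepsilon''>0$ such that every real $z\in\RR_\pm$ satisfies
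\begin{align}
  \label{eq:P1}
  g_z>0\ \text{ on }I_\pm\setminus\{0\}&,\\
  \label{eq:P2}
  \max_{I_\mp}|\Xi[z]|^2>\varrho&,\\
  \label{eq:P3}
  \int_{I_\pm}zV[z]\ge\varepsilon''&.
\end{align}
Since $z(\theta+\pi)=-z(\theta)$, relations (\ref{eq:peak})--(\ref{eq:P3}) persist under translation by $\pi\Z$, except for the sign of $V[z]$ in (\ref{eq:peak}). Set $\varpi:=v_0/\delta$.

\emph{Step 5: the cone.} Let $w=(w_0,\xi,\zeta)$, where $\dot w_0=0$ and $(\xi,\zeta)$ obeys (\ref{eq:core}). Let $c=(c_0,c_1,c_2)$ be a clock, with $\dot c_0=0$, $\dot c_1=-c_2$ and $\dot c_2=c_1$. Then $\eta=c\otimes w$ satisfies $\dot\eta=(S_0+uS_1)\eta$, with rational skew-symmetric matrices $S_0,S_1$ of order $n_0=3(\nu+2)$. Every solution of this equation that starts at a tensor of rank one has the form $c(t)\otimes w(t)$. Choose a rational quadratic form $\Pi$ such that $\Pi(c\otimes w)=c_0^2\,\zeta\,(U^{-1}\xi)_1$.

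Let $Z$ be the closure in $\C^{n_0}$ of the set of all complex multiples of the tensors
\begin{align}
  \label{eq:Z}
  (1,\cos\theta,\sin\theta)\otimes(1,\xi,\zeta),\qquad\xi=\Xi[z](\theta),
\end{align}
with $\theta,\zeta\in\C$, $z\in\RR$ and $\xi^\top\xi+\zeta^2=\varrho$. Taking $\cos\theta$ and $\sin\theta$ as variables, this set is the image of an algebraic set under a polynomial map, both defined over $\Q$. Its Euclidean and Zariski closures coincide \cite[Chapter~2]{mumford76}. Rational equations for $Z$ can therefore be computed by elimination with a Gr\"obner basis \cite[Chapter~3]{clo}. Their degrees are bounded in terms of the number of variables and the degrees of the data \cite{dube90}, and hence independently of the program. Since $Z$ is a cone, these equations can be replaced by their homogeneous components and then, after multiplication by monomials, by forms of one fixed degree $d_0$. Note that $Z$ is invariant under conjugation.

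Every nonzero point of $Z$ is a tensor $c\otimes w$ with
\begin{align}
  \label{eq:quadrics}
  c_1^2+c_2^2=c_0^2,\qquad\xi^\top\xi+\zeta^2=\varrho w_0^2.
\end{align}
Moreover, there are $\theta_j\in\C$ and multiples $z_j$ of elements of $\RR$ such that the direction of $(1,\cos\theta_j,\sin\theta_j)$ converges to that of $c$ and, by (\ref{eq:ell}), $\ell(z_j)\to w_0$ and $\Xi[z_j](\theta_j)\to\xi$. We need the following two cases.
\begin{enumerate}[(Z1)]
\item Let $c$ be parallel to $(1,\cos\theta,\sin\theta)$ with $\theta\in\C\setminus\frac\pi2\Z$. We may assume that $\theta_j\to\theta$. By (E2), $z_j$ converges to some $z\in\E$. Thus $\xi=\Xi[z](\theta)$ and $w_0=\ell(z)$. If $w_0\ne0$, then $z/w_0\in\RR$, because $\RR$ is closed.
\item Let $c$ be parallel to $(0,1,-i)$, so that $|e^{i\theta_j}|\to\infty$. Using (E3), write $z_j=\sum_ka_{kj}e^{-ik\theta_j}\psi_k$. The vectors $e^{-ik\theta_j}U^{-1}\Xi[\psi_k](\theta_j)$ converge to
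  \begin{align}
    \label{eq:vand}
    (1,ik,\ldots,(ik)^{\nu-1})^\top,\qquad k=9,11,\ldots,D,
  \end{align}
  which are linearly independent. Hence the $a_{kj}$ converge and $z_j\to0$. Thus $w_0=0$, and $U^{-1}\xi$ lies in the span of (\ref{eq:vand}).
\end{enumerate}

\emph{Step 6: proof of a).} Let $c(t)\otimes w(t)$ be a nonzero solution of (\ref{eq:eta}) with $u\in\U_R$, and let $z=(U^{-1}\xi)_1$.

Suppose first that $c_0=0$. By (\ref{eq:quadrics}), and conjugating if necessary, $c(t)$ is parallel to $(0,1,-i)$ for all $t$. By (Z2), $w_0=0$ and $\prod_k(\frac{d}{dt}-ik)z=0$, with $k$ as in (\ref{eq:vand}). Hence $z\in\T$, and $z$ has only positive frequencies. Also $z\ne0$, for otherwise (\ref{eq:quadrics}) would give $w=0$. Such a $z$ is not a multiple of a real function, which contradicts Step 3.

Thus $c(t)$ is parallel to $(1,\cos(t+\sigma),\sin(t+\sigma))$ for some $\sigma\in\C$. Let $I\subset(0,\infty)$ be any open interval on which $t+\sigma\notin\frac\pi2\Z$. By (E2), the elements of $\E$, evaluated at $t+\sigma$, are the solutions of a linear differential equation of order $\nu-1$ that is regular on $I$. By (Z1), $z$ satisfies this equation. Hence there is $z_I\in\E$ such that
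\begin{align*}
  z(t)=z_I(t+\sigma)\quad\forall t\in I,\qquad w_0=\ell(z_I).
\end{align*}
As before, $z_I\ne0$. By Step 3, after scaling $w$ we may assume that $(\xi,\zeta)$ is real on one such interval, and hence for all $t\ge0$. By (\ref{eq:quadrics}), $w_0$ is then real and nonzero, so we may take $w_0=1$. By (Z1), every $z_I$ belongs to $\RR$. Since $z_I(t+\sigma)$ is real,
\begin{align*}
  \ell_-(z_I)e^{-iD\sigma}=\overline{\ell_+(z_I)e^{iD\sigma}},
\end{align*}
and (\ref{eq:ell}) shows that $\sigma$ is real.

Use $\theta=t+\sigma$ as the time variable. For all large integers $j$, the function $z$ coincides on each interval $j\pi+I_\pm$ with a real element of $\RR$. Since $|\xi|^2\le\varrho$ by (\ref{eq:quadrics}), inequality (\ref{eq:P2}) shows that this element lies in $\RR_\pm$, with the same sign. Hence, for some $y_j\in\hat Y$,
\begin{align}
  \label{eq:zminus}
  z&=z_-+\delta(q_{y_j}+p_{y_j})&&\text{on }j\pi+I_-,
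\end{align}
while on $j\pi+I_+$ we have $z=z_++\delta(q_y+p_{y'})$ with $y\to y'$. By (E1), continuity of $\xi$ at $j\pi$ gives $y=y_j$, and continuity at $j\pi+\frac\pi2$ gives $y'=y_{j+1}$. Thus
\begin{align}
  \label{eq:zplus}
  z&=z_++\delta(q_{y_j}+p_{y_{j+1}})&&\text{on }j\pi+I_+,
\end{align}
and the $y_j$ form a chain. Let $\kappa$ be its parameter. On $j\pi+I_+$, the inequality $|V[z]|\le R|\zeta|$ holds almost everywhere, and hence everywhere by continuity. At $\theta=j\pi$, by (\ref{eq:peak}) and (\ref{eq:quadrics}), it reads $v_0\le R\delta\sqrt\kappa$. This proves a).

\emph{Step 7: proof of b).} Given a chain $y_0\to y_1\to\cdots$ in $\hat Y$ with parameter $\kappa>0$, define $z$ for $\theta=t\ge0$ by (\ref{eq:zminus})--(\ref{eq:zplus}). By (E1), $z$ is of class $C^{\nu+1}$. Let $\xi=\Xi[z]$. By (\ref{eq:peak}) and (\ref{eq:P1}), at all times,
\begin{align*}
  \varrho-|\xi|^2>0\quad\text{and}\quad\varrho-|\xi|^2\ge\frac{\kappa}{\varpi^2}V[z]^2.
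\end{align*}
Define $\zeta=\sqrt{\varrho-|\xi|^2}$ and $u=V[z]/\zeta$. Then $|u|\le\varpi/\sqrt\kappa$, the first equation in (\ref{eq:core}) holds, and $\dot\zeta=-\xi^\top\dot\xi/\zeta=-u\,b^\top\xi$. Therefore (\ref{eq:Z}) defines a real solution of (\ref{eq:eta}) with $\eta_1\equiv1$. Finally, $u\,\Pi(\eta)=zV[z]$, whose integral over $[0,j\pi/2]$ is at least $j\varepsilon''$ by (\ref{eq:P3}).

\subsection*{Proof of Lemma~\ref{lem:lift}:}
Identify $\R^n$ with $(\R^{n_0})^{\otimes d}$. A symmetric tensor $x$ defines a linear functional on the complex forms of degree $d$, through $\langle x,\eta_{j_1}\cdots\eta_{j_d}\rangle=x_{j_1\ldots j_d}$. This functional is zero only if $x=0$. For every form $F$ of degree $d$ and every matrix $\Theta$,
\begin{align*}
  \langle\eta^{\otimes d},F\rangle=F(\eta),\qquad\langle\Theta^{\otimes d}x,F\rangle=\langle x,F\circ\Theta\rangle.
\end{align*}
Let $F_j$ be the forms that define $Z$. Compute a rational matrix $C$ whose kernel consists of the symmetric tensors $x$ with $\langle x,F_jF\rangle=0$ for all $j$ and all forms $F$ of degree $d-d_0$. For a matrix $S$, let $S^{[d]}$ be the sum of the $d$ products $I\otimes\cdots\otimes S\otimes\cdots\otimes I$. It is skew-symmetric if $S$ is. Define
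\begin{align*}
  A=S_0^{[d]}-C^\top C,\qquad B=S_1^{[d]}.
\end{align*}
Item a) follows from these definitions and the product rule.

For b), let $\Theta(t)$ be the fundamental matrix of $\dot\eta=(S_0+uS_1)\eta$ with $\Theta(0)=I$. A nonzero solution of (\ref{eq:lossless}) is symmetric and satisfies $x(t)=\Theta(t)^{\otimes d}x(0)$. Since $Cx(t)=0$ and $\Theta(t)$ is invertible, $x(0)$ annihilates every form of degree $d$ in the ideal generated by the forms $F_j\circ\Theta(t)$, for all $j$ and all $t\ge0$.

Suppose that these forms have no common zero in $\C^{n_0}\setminus\{0\}$. Then neither do $n_0$ generic linear combinations of them, because each successive combination lowers the dimension of the zero set. Macaulay's theorem \cite{macaulay16} states that if $n_0$ forms of degree $d_0$ in $n_0$ variables have no common nontrivial complex zero, then the ideal they generate contains every form of degree greater than $n_0(d_0-1)$. Since $d=n_0d_0$, this gives $x(0)=0$, a contradiction. Hence there is a common zero $\eta^0\ne0$, and $\Theta(t)\eta^0$ is a nonzero complex solution of (\ref{eq:eta}).

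\section{Conclusions}

For continuous-time bilinear systems with rational coefficients, the finite positive critical thresholds were shown to be exactly the left-c.e.\ reals, ISS was shown to be $\Pi^0_2$-complete, and ISS gains were shown to admit no common computable bound. These phenomena occur with one scalar input, integer coefficients and a fixed dimension, in a class where iISS and ISS under small inputs always hold. The dimension obtained is very large, and the construction uses exact algebraic relations among the coefficients. The results therefore say nothing about low-dimensional or generic systems. The least dimension in which ISS of bilinear systems is undecidable remains to be determined.

\end{document}
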